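# Level repulsion of the maxima of noncolliding Bessel bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_1<\dots<H_N$ be the maximum values of $N$ three-dimensional Bessel bridges with duration 1 conditioned not to collide. At a fixed time the paths repel each other like eigenvalues of a random matrix. We ask how the maxima, which are attained at different times, repel each other. For each fixed $N\ge2$ we prove that their joint density is bounded above and below by $\prod_{i<j}(h_j-h_i)^4\prod_j(h_{j+1}-h_j)^2$ times factors of the form $C\exp\{-c(h_1^{-2}+h_N^2)\}$, with constants depending on $N$. The probability that $m\ge2$ given consecutive maxima lie within distance $\varepsilon$ is asymptotic to a positive constant times $\varepsilon^{m(2m+1)-3}$ as $\varepsilon\to0$. Here $m(2m+1)$ is the dimension of the space of $2m\times2m$ matrices in the symmetry class C. The constant contains the capacity of the operator-norm ball of that space, which we evaluate for $m=2$. The same power law holds, up to constant factors, for the maxima of the curves of the parabolic Airy line ensemble.

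## I. INTRODUCTION

Noncolliding random paths serve as models of domain walls, wetting and polymer networks [1]. They are also a dynamical version of random matrix theory [2], and the simplest sign of this connection is level repulsion. The following example shows the kind of repulsion studied here.

Take two 3-dimensional Bessel bridges with duration 1, conditioned so that $0<r_1(t)<r_2(t)$ for $0<t<1$. Their positions at $t=1/2$ have a density proportional to
$$x_1^2x_2^2(x_2^2-x_1^2)^2e^{-2(x_1^2+x_2^2)},$$
so they are within distance $\varepsilon$ with probability of order $\varepsilon^3$. Now record instead the maximum value of each path. The maxima are attained at different times, so one might expect a weaker repulsion. We will see that it is much stronger: the two maxima are within distance $\varepsilon$ with probability of order $\varepsilon^7$.

For general $N$, let $\mathbf r(t)=(r_1(t),\dots,r_N(t))$ be the noncolliding Bessel bridges, and put
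$$H_k=\max_{0<t<1}r_k(t),\qquad 1\le k\le N .$$
Kobayashi, Izumi and Katori [3] considered all these variables. They obtained determinantal formulas for the law of $H_N$, simulated the other maxima with a matrix model in the symmetry class C, and left the analysis of the inner paths as an open problem.

Much is known about the outermost path. Its height was computed in [3–7], and the joint law of the height and its time in [8, 9]. As $N\to\infty$ the fluctuations of the height follow the Tracy–Widom law of the Gaussian orthogonal ensemble (GOE) [10, 11]. This agrees with Johansson's theorem on the maximum of the Airy process minus a parabola [12]. For bridges without a wall, Nguyen and Remenik [13] identified the squared height, up to a factor, with the largest eigenvalue of a real Wishart matrix. See [14] for recent developments.

For the other paths, the closest earlier results concern positions at given or common times. Tracy and Widom [15] computed the finite-dimensional laws of the lowest path. Hammond [16] showed that the top $m$ curves at the Airy edge are within $\varepsilon$ at a given time with probability $\varepsilon^{m^2-1+o(1)}$, and he also studied closeness at an unspecified time. We know of no earlier result on the repulsion between the maxima of different paths.

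For $\mathbf h=(h_1<\dots<h_n)$ define
$$V(\mathbf h)=\prod_{1\le i<j\le n}(h_j-h_i)^4\ \prod_{j=1}^{n-1}(h_{j+1}-h_j)^2 . \tag{1}$$
Our main result is that, for each $N\ge2$, the vector $\mathbf H=(H_1,\dots,H_N)$ has a density $\rho_N$ satisfying
$$C^{-1}V(\mathbf h)\,e^{-C(h_1^{-2}+h_N^2)}\le\rho_N(\mathbf h)\le C\,V(\mathbf h)\,e^{-(h_1^{-2}+h_N^2)/C} \tag{2}$$
for almost all $0<h_1<\dots<h_N$, where $C$ depends only on $N$. No relation among the sizes of the gaps is assumed. Thus the maxima repel like a log-gas with Dyson index 4 in which nearest neighbors have an extra repulsion of index 2.

For $m\ge2$ consecutive maxima we prove the sharper statement
$$\mathbf P(H_{k+m-1}-H_k\le\varepsilon)\sim\text{const}\cdot\varepsilon^{\,m(2m+1)-3},\qquad\varepsilon\to0, \tag{3}$$
with a formula for the constant. The exponents are $7,18,33,\dots$. We obtain the same exponents for the parabolic Airy line ensemble. Hence the GOE law of the highest maximum does not extend to the two highest maxima.

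The exponent in (3) has a simple explanation. On the event in question, when the $k$-th path peaks, all $m$ paths are within $\varepsilon$ of a level that none of them ever exceeds. This level acts as a wall. Measured from it, the $m$ paths behave as eigenvalues of a class C matrix, which performs a Brownian motion (BM) in dimension $d=m(2m+1)$. Such a motion comes within $\varepsilon$ of the origin with probability of order $\varepsilon^{d-2}$, and there are about $1/\varepsilon$ levels to choose from. The main difficulty in (2) is that clusters of maxima can be nested, and that different clusters can meet their walls at different times.

Section II collects the facts we need about the bridges and the matrix model. Section III proves (2) (Theorem 5), and Sec. IV proves (3) (Theorem 8). The Airy line ensemble is treated in Sec. V (Theorem 10), and Sec. VI lists open problems. Two potential-theoretic calculations are placed in the appendices.

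## II. MODELS AND PROBLEMS

### A. Noncolliding Bessel bridges

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on the number of paths. We write $f\asymp g$ for $cg\le f\le Cg$. Put
$$\mathbf W_m=\{0<x_1<\dots<x_m\},\qquad \Pi_m(\mathbf x)=\prod_jx_j\prod_{i<j}(x_j^2-x_i^2),\qquad d_m=m(2m+1).$$
The polynomial $\Pi_m$ is homogeneous of degree $m^2$. We write $\operatorname{osc}(f,U)=\sup_Uf-\inf_Uf$, and for a vector-valued $f$ we take the largest oscillation of a coordinate.

In any Euclidean space, let $\mu_u^{x,x'}$ be the Brownian bridge measure from $x$ to $x'$ with duration $u$, whose total mass is the heat kernel. For a time interval $J$, let $\mathbf L_J=\iint\mu_{|J|}^{x,x'}dx\,dx'$. This is BM on $J$ with a Lebesgue-distributed starting point. Since Lebesgue measure is translation invariant, a path $\mathbf y$ under $\mathbf L_J$ can be written as
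$$y_j=B_j-\max_JB_j+h_j, \tag{4}$$
where $B$ is a standard BM and the vector of maxima $\mathbf h$ is independent of $B$ and Lebesgue distributed.

The noncolliding Bessel bridges with duration $T$ are defined by the transition densities in Sec. II.A of [3]. Equivalently, for $J=[t_1,t_2]\subset(0,T)$, their law on $J$ has the $\mathbf L_J$-density
$$c_NT^{d_N/2}\,\varphi_{t_1}(\mathbf y(t_1))\,\varphi_{T-t_2}(\mathbf y(t_2))\,\mathbf 1\{\mathbf y(J)\subset\mathbf W_N\}, \tag{5}$$
where $\varphi_t(\mathbf x)=t^{-d_N/2}\Pi_N(\mathbf x)e^{-|\mathbf x|^2/2t}$. We take $T=1$ unless another duration is specified.

### B. Matrix-valued Brownian motion in symmetry class C

Let $\mathcal H^{\rm C}(2m)$ be the space of matrices
$$X=\begin{pmatrix}P&S\\S^\dagger&-{}^tP\end{pmatrix},$$
with $P$ Hermitian and $S$ complex symmetric, both of size $m$. With $|X|^2=\frac12\operatorname{Tr}X^2$ it is a Euclidean space of dimension $d_m$. The eigenvalues of $X$ are $\pm\lambda_j$, with $0\le\lambda_1\le\dots\le\lambda_m$, and we write $\boldsymbol\lambda(X)=(\lambda_j)$. We use three standard facts. The first two can be found in [3, 17], and the third is the Hoffman–Wielandt inequality.

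- **(M1)** The image of Lebesgue measure under $\boldsymbol\lambda$ is a constant times $\Pi_m(\mathbf x)^2d\mathbf x$.
- **(M2)** Let $X$ be a BM in $\mathcal H^{\rm C}(2m)$ with $\boldsymbol\lambda(X(0))=\mathbf x\in\mathbf W_m$. Relative to a BM $\mathbf y$ started at $\mathbf x$, the law of $\boldsymbol\lambda(X)$ on $[0,T]$ has density $\mathbf 1\{\mathbf y\text{ stays in }\mathbf W_m\}\,\Pi_m(\mathbf y(T))/\Pi_m(\mathbf x)$. For $m=N$, the eigenvalue path of the matrix bridge from $0$ to $0$ has the law of $\mathbf r$.
- **(M3)** $|\boldsymbol\lambda(X)-\boldsymbol\lambda(X')|\le|X-X'|$.

Fixing the end point in (M2) and using (M1) gives
$$\mu_u^{\mathbf x,\mathbf x'}(\,\cdot\,;\text{ stay in }\mathbf W_m)=\text{const}\cdot\Pi_m(\mathbf x)\Pi_m(\mathbf x')\,\big\langle\boldsymbol\lambda_*\mu_u^{X,X'}\big\rangle, \tag{6}$$
where the brackets denote the invariant average over matrices with $\boldsymbol\lambda(X)=\mathbf x$ and $\boldsymbol\lambda(X')=\mathbf x'$.

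The matrix model lets us remove the singular ends of the bridges. Fix $\eta>0$. On the event that $|\mathbf r|$ reaches $\eta$, let $s$ and $T-s'$ be the first and last times at which $|\mathbf r|=\eta$. Call the path between these times the *middle piece*. The joint law of $s$, $s'$ and the middle piece is
$$T^{d_N/2}\,\nu_\eta(s)\nu_\eta(s')\,ds\,ds'\iint\omega_\eta(d\mathbf x)\,\omega_\eta(d\mathbf x')\,\mu_{T-s-s'}^{\mathbf x,\mathbf x'}(\,\cdot\,;\text{ stay in }\mathbf W_N),\qquad s+s'<T. \tag{7}$$
Here $\nu_\eta$ is the density of the exit time of $d_N$-dimensional BM from the ball of radius $\eta$ about its starting point. The measure $\omega_\eta$ is finite, lives on $\mathbf W_N\cap\{|\mathbf x|=\eta\}$, and does not depend on $T$.

To obtain (7), apply the strong Markov property to the matrix bridge at its first visit to the sphere, and then do the same for the time-reversed remainder. By rotation invariance the exit point is uniform and independent of the exit time. Finally use (6).

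The exit time is a sum of independent exponential variables with distinct rates [18]. So $\nu_1$ is bounded, continuous, positive, and asymptotic to a multiple of an exponential function at infinity. By scaling,
$$\nu_\eta(s)\le C\,\nu_\eta(s+2\eta^2)\qquad\text{for all }s,\eta>0. \tag{8}$$

### C. Problems

We want to know how the density of $\mathbf H$ vanishes when some of the gaps $h_{j+1}-h_j$ tend to zero, possibly at different rates. For a single cluster of maxima we also want the exact asymptotic constant. Finally, we ask whether the same repulsion holds for the infinite system that describes the edge.

## III. JOINT DENSITY OF THE MAXIMA

### A. Nested pinch times

Let $I=\{p,\dots,q\}$ be an interval of indices and let $s>0$. We call $v\in\mathbb R^I$ *$s$-admissible* if
$$v_q\le s\qquad\text{and}\qquad v_j-v_{j+1}\le s\quad(p\le j<q).$$

**Lemma 1.** *Let $B$ be an $m$-dimensional BM started at $0$. For $s,T>0$ and $\xi\ge0$,*
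$$\mathbf P\big(B(t)\text{ is $s$-admissible for all }t\le T,\ \operatorname{osc}(B,[0,T])\ge\xi\sqrt T\big)\le C\min(1,s^2/T)^{m^2/2}e^{-c\xi^2}.$$

*Proof.* By scaling let $T=1$. For $s\ge1$ the Gaussian tail of the oscillation suffices. For $s<1$ put $\mathbf x=2s(1,2,\dots,m)$. Admissibility keeps the BM $(x_i-B_{m+1-i})_{i}$ in $\mathbf W_m$. By (M2) and the Cauchy–Schwarz inequality, the probability is at most
$$\Pi_m(\mathbf x)\ \mathbf E\big[\Pi_m(\boldsymbol\lambda(X(1)))^{-2}\big]^{1/2}\ \mathbf P\big(\operatorname{osc}(\boldsymbol\lambda(X),[0,1])\ge\xi\big)^{1/2},$$
where $X$ is a matrix BM with $\boldsymbol\lambda(X(0))=\mathbf x$.

The first factor is $Cs^{m^2}$. By (M1) and (M3), $\boldsymbol\lambda(X(1))$ has a density bounded by $C\Pi_m(\mathbf y)^2e^{-|\mathbf y-\mathbf x|^2/2}$, so the second factor is bounded. By (M3) the third is at most $Ce^{-c\xi^2}$. ∎

Now let $0<\eta\le1/n$, let $J=[-\eta^2,1+\eta^2]$, and let $B$ be an $n$-dimensional BM on $J$. Write $B_I=(B_j)_{j\in I}$. We call $t_0\in[0,1]$ a *pinch time for $I$ with tolerance $D$* if $B_I(t)-B_I(t_0)$ is $D$-admissible for all $t\in J$. These are approximate two-sided cone times, and counting such times on a grid is a classical device for planar BM [19].

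The definition involves only increments. It applies to our problem because, if each $y_j-B_j$ is constant, then
$$y_p\le\dots\le y_q\le b\ \text{ on }J\quad\text{and}\quad y_p(t_0)\ge b-D \tag{9}$$
imply that $t_0$ is a pinch time for $I$ with tolerance $D$.

A *hierarchy* is a family $\mathcal T$ of intervals of $\{1,\dots,n\}$, each with at least two elements and any two nested or disjoint, together with numbers $D_I>0$ that are nondecreasing under inclusion. It has fewer than $n$ members. The children of $I$ are the maximal members properly contained in $I$. Put
$$e_I=(2|I|^2-2)-\sum_{I'\text{ child of }I}(2|I'|^2-2)>0 .$$

**Proposition 2.** *Let $E$ be the event that every $I$ in a hierarchy $\mathcal T$ has a pinch time with tolerance $D_I$. For $\xi\ge0$ and $0<w\le\infty$,*
$$\mathbf P\big(E,\ \operatorname{osc}(B,J)\ge\xi,\ \operatorname{osc}(B_1,J)\le w\big)\le C\eta^{-C}e^{-c\xi^2-c/w^2}\prod_{I\in\mathcal T}D_I^{e_I}.$$

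*Proof.* Delete the members with $D_I>\eta$. This enlarges $E$ and leaves the other $e_I$ unchanged, and each deleted factor $D_I^{e_I}$ is at least $\eta^{C}$. So we may assume that all $D_I\le\eta$.

For grid points $s_I\in D_I^2\mathbb Z\cap[0,1]$, let $E(\mathbf s)$ be the event that each $I$ has a pinch time $t_I\in[s_I,s_I+D_I^2)$. These events cover $E$.

*Step 1: disjoint blocks.* Fix $\mathbf s$ and define
$$R_I=\min\Big\{\eta^2,\ \min_{I'\in\mathcal T,\ I'\supsetneq I}\max\big(D_{I'}^2,|s_I-s_{I'}|\big)\Big\}.$$
From $[2D_I^2,R_I/4]$ remove the open intervals $\big(\tfrac12|s_{I'}-s_I|,\,2|s_{I'}-s_I|\big)$ for all members $I'\subsetneq I$. Apart from isolated points, a bounded number of intervals $[u,v]$ remain. Each removal has logarithmic length at most $\log4$, so
$$\prod_{[u,v]}\frac uv\le C\frac{D_I^2}{R_I}. \tag{10}$$
This also holds when nothing remains. The *blocks* of $I$ are the subsets $I\times(s_I+[u,v])$ and $I\times(s_I-[u,v])$ of $\{1,\dots,n\}\times J$.

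All blocks are disjoint, except for end points. Only nested members $I'\subsetneq I$ need checking. Put $\delta=|s_{I'}-s_I|$. The blocks of $I'$ lie within time $\frac14\max(D_I^2,\delta)$ of $s_{I'}$. If $\delta\le D_I^2$, they lie in $\{|t-s_I|\le\frac54D_I^2\}$. Otherwise they lie in $\{\frac34\delta\le|t-s_I|\le\frac54\delta\}$. The blocks of $I$ avoid both sets.

*Step 2: the probability for fixed $\mathbf s$.* For each coordinate $j$, cut $J$ at the end points of the blocks that involve $j$. This gives a bounded number of pieces. Each is either the time interval of such a block or, as we shall say, *free*. The increments of $B$ on different blocks and free pieces are independent.

Let $\Xi$ be the maximum of $\operatorname{osc}(B_j,U)/\sqrt{|U|}$ over all $j$ and all pieces $U$ of coordinate $j$. Then $\operatorname{osc}(B,J)\le C\Xi$.

Suppose that $E(\mathbf s)$ holds and that $\Xi<K$, where $K\ge1$ is an integer. Consider a block $I\times(s_I\pm[u,v])$. For every $j\in I$, the interval $[s_I-u,s_I+u]$ is a union of pieces and contains $t_I$. Hence
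$$|B_j(s_I\pm u)-B_j(t_I)|\le CK\sqrt u .$$
Since $D_I\le\sqrt u$, the increment $B_I(t)-B_I(s_I\pm u)$ is $CK\sqrt u$-admissible throughout the block. This condition involves only the increments in that block.

We apply Lemma 1 to every block, reversing time for those to the left of $s_I$. We use (10) and the inequality $\min(1,K^2u/(v-u))\le2K^2u/v$. If $\Xi\ge K-1$, then some block or free piece has normalized oscillation at least $K-1$. Summing over which one it is gives
$$\mathbf P\big(E(\mathbf s),\,K-1\le\Xi<K\big)\le CK^Ce^{-cK^2}\prod_I(D_I^2/R_I)^{|I|^2}.$$

The blocks lie within $\eta^2/4$ of fewer than $n$ points, so the first coordinate has a free piece of length at least $1/(2n)$. Its oscillation there is at most $w$ with probability at most $Ce^{-c/w^2}$. Therefore
$$\mathbf P\big(E(\mathbf s),\,\Xi<K,\,\operatorname{osc}(B_1,J)\le w\big)\le CK^Ce^{-c/w^2}\prod_I(D_I^2/R_I)^{|I|^2}.$$
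Take the geometric mean of the two bounds and sum over $K\ge\max(1,\xi/C)$. The probability in the proposition, with $E(\mathbf s)$ in place of $E$, is then at most
$$Ce^{-c\xi^2-c/w^2}\prod_I(D_I^2/R_I)^{|I|^2}.$$

*Step 3: the sum over $\mathbf s$.* The number $R_I$ depends only on $s_I$ and on the $s_{I'}$ with $I'\supsetneq I$. We may therefore sum over the $s_I$ one at a time, smaller sets first. Let $D_I^+$ be the tolerance of the parent of $I$, or $1$ if $I$ is maximal. Since $|I|^2>1$,
$$\sum_{s_I}\Big(\frac{D_I^2}{R_I}\Big)^{|I|^2}\le\sum_{s_I}\bigg[\Big(\frac{D_I^2}{\eta^2}\Big)^{|I|^2}+\sum_{I'\supsetneq I}\Big(\frac{D_I^2}{\max(D_{I'}^2,|s_I-s_{I'}|)}\Big)^{|I|^2}\bigg]\le C\eta^{-C}\Big(\frac{D_I}{D_I^+}\Big)^{2|I|^2-2}.$$
Finally, $\prod_I(D_I/D_I^+)^{2|I|^2-2}=\prod_ID_I^{e_I}$. ∎

### B. Paths suspended from their maxima

Fix levels $h_1<\dots<h_n$ and times $\tau_1,\dots,\tau_n$. Under $\mathbf Q=\mathbf Q_{\mathbf h,\boldsymbol\tau}$, let the $2n$ processes $h_j-y_j(\tau_j\pm t)$, $t\ge0$, be independent 3-dimensional Bessel processes started at $0$. The decomposition of BM at its maximum, due to Denisov and Imhof [20], states that for $J=[t_1,t_2]$,
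$$\mathbf L_J(d\mathbf y)=\int_{\mathbb R^n}d\mathbf h\int_{J^n}d\boldsymbol\tau\ \prod_j\frac1{2(h_j-y_j(t_1))(h_j-y_j(t_2))}\ \mathbf Q_{\mathbf h,\boldsymbol\tau}(d\mathbf y). \tag{11}$$
For unordered levels, $\mathbf Q$ is defined in the same way.

For $I=\{p,\dots,q\}$ and $a>0$, put
$$S_I(a)=\big\{\mathbf x\in\mathbb R^I:\ |x_j-h_p+(q+1-j)a|\le a/4\ \text{ for all }j\in I\big\}.$$
These configurations lie below $h_p$ and have spacings close to $a$. Let $\mathcal G_I(a,t_0)$ be the event that
$$h_p-2na<y_p<\dots<y_q\ \text{ on }[t_0-a^2,t_0+a^2],\qquad \mathbf y_I(t_0\pm a^2)\in S_I(a).$$

**Lemma 3.** *For every $A\ge1$ there are $c,\kappa>0$, depending on $n$ and $A$, with the following property. Suppose that*
$$h_q-h_p\le Aa,\qquad|\tau_j-t_0|\le a^2/2\ \ (j\in I),\qquad|\tau_{j+1}-\tau_j|\le\kappa(h_{j+1}-h_j)^2\ \ (p\le j<q).$$
*Then*
$$\mathbf Q(\mathcal G_I(a,t_0))\ge c\prod_{p\le i<j\le q}\Big(\frac{h_j-h_i}a\Big)^4 .$$

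*Proof.* We use induction on $m=|I|$. The case $m=1$ follows from Brownian scaling.

For $m\ge2$, split $I$ at a largest gap $g$ of the levels into a lower part $I'$ and an upper part $I''$. Put $a'=g/(8nA)$. Then
$$a'\le a/8,\qquad 2na'\le g/4,\qquad h_q-h_p\le8n^2Aa'.$$
For small $\kappa$ we also have $|\tau_j-\tau_p|\le a'^2/2$ for all $j\in I$. The induction hypothesis, with $8n^2A$ in place of $A$, applies to the independent events $\mathcal G_{I'}(a',\tau_p)$ and $\mathcal G_{I''}(a',\tau_p)$. On their intersection all paths of $I$ are ordered on $[\tau_p-a'^2,\tau_p+a'^2]$, because the paths of $I''$ stay above all levels of $I'$.

Given the paths on this interval, their forward and backward continuations are independent Bessel processes. We treat the forward one in two stages. Relative to BM it has the density
$$\prod_{j\in I}\frac{h_j-y_j(\text{end})}{h_j-y_j(\text{start})} \tag{12}$$
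on paths that stay below their own levels.

The first stage has duration $a'^2$. We require each path to stay within $a'/8$ of the straight line from its starting point to the corresponding coordinate of the center of $S_I(a')$. These lines are at least $a'/2$ apart, at least $3a'/4$ below their own levels, and at or above $h_p-(n+\frac14)a'$. Their displacements are at most $Ca'$. So, with probability at least $c$, the paths remain ordered and above $h_p-2na'$, and they end in $S_I(a')$.

The second stage ends at $t_0+a^2$, so its duration lies in $[a^2/4,2a^2]$. Put $\mathbf z=(h_p-y_q,\dots,h_p-y_p)$. We require that $\mathbf z$ stays in $\mathbf W_m\cap\{z_m<2na\}$ and that $\mathbf y_I$ ends in $S_I(a)$.

For the eigenvalues of a matrix BM this event has probability at least $c$. Indeed, by (M3) it suffices that the matrix stays within $a/8$ of the linear motion between the diagonal matrices with spectra $\mathbf z(\text{start})$ and $a(1,\dots,m)$. Now $\Pi_m(\mathbf z)\ge ca'^{m^2}$ at the start and $\Pi_m(\mathbf z)\le Ca^{m^2}$ at the end. By (M2), the event therefore has probability at least $c(a'/a)^{m^2}$ for BM. On this event (12) is at least $c(a/a')^m$. Thus the second stage succeeds with $\mathbf Q$-probability at least $c(a'/a)^{m(m-1)}$.

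Combining the two time directions, we get
$$\mathbf Q(\mathcal G_I(a,t_0))\ge c\Big(\frac{a'}a\Big)^{2m(m-1)}\prod_{\substack{i<j\\ i,j\in I'}}\Big(\frac{h_j-h_i}{a'}\Big)^4\prod_{\substack{i<j\\ i,j\in I''}}\Big(\frac{h_j-h_i}{a'}\Big)^4 .$$
For $i\in I'$ and $j\in I''$ we have $(h_j-h_i)/a'\le C$, so these pairs can be inserted at the cost of a constant. Since $2m(m-1)=4\binom m2$, the claim follows. ∎

**Proposition 4.** *Let $A\ge1$, $0<a\le1$ and $J=[t_0-a^2,t_0+a^2]$. Consider the paths indexed by $I$ under $\mathbf L_J$, and define $\mathcal G_I(a,t_0)$ with their maxima as the levels. On this event the maxima have a density at least $cV(\mathbf h_I)$ wherever $h_p<\dots<h_q\le h_p+Aa$. Here $c$ depends on $n$ and $A$.*

*Proof.* Decrease $\kappa$ so that $\kappa A^2\le1/4$. In (11) keep only the times with $|\tau_p-t_0|\le a^2/4$ and $|\tau_{j+1}-\tau_j|\le\kappa(h_{j+1}-h_j)^2$. They satisfy the hypotheses of Lemma 3 and fill a volume $ca^2\prod_j(h_{j+1}-h_j)^2$. With $m=|I|$, the weight in (11) is at least $ca^{-2m}$ on $\mathcal G_I(a,t_0)$. The density is therefore at least $ca^{2-2m^2}V(\mathbf h_I)\ge cV(\mathbf h_I)$. ∎

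### C. The two-sided estimate

**Theorem 5.** *For every $N\ge2$, the vector $\mathbf H$ has a density $\rho_N$ on $\mathbf W_N$, and (2) holds almost everywhere with a constant depending only on $N$.*

*Proof of the upper bound.* Let $\eta\le1/N$ and let $F\subset\mathbf W_N\cap\{h_1>2\eta\}$ be a Borel set. The event $\mathbf H\in F$ depends only on the middle piece in (7). Let $\tilde{\mathbf r}$ be the noncolliding Bessel bridges on the longer interval $[-2\eta^2,1+2\eta^2]$, with maxima $\tilde{\mathbf H}$. Increasing $s$ and $s'$ by $2\eta^2$ in (7) and using (8), we obtain
$$\mathbf P(\mathbf H\in F)\le C\,\mathbf P\big(\tilde{\mathbf H}\in F,\ |\tilde{\mathbf r}|<\eta\text{ outside }[0,1]\big).$$
By (5), the law of $\tilde{\mathbf r}$ on $J=[-\eta^2,1+\eta^2]$ has $\mathbf L_J$-density at most $C\eta^{-C}$. The representation (4) now shows that $\mathbf H$ has a density, and that for almost all $\mathbf h$ with $h_1>2\eta$,
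$$\rho_N(\mathbf h)\le C\eta^{-C}\,\mathbf P\big(\mathbf y(J)\subset\mathbf W_N,\ |\mathbf y|<\eta\text{ on }J\setminus[0,1]\big), \tag{13}$$
where $\mathbf y$ is given by (4).

We build a hierarchy from $\mathbf h$. Split $\{1,\dots,N\}$ at a largest gap, split each part in the same way, and continue until only singletons remain. Let $\mathcal T$ consist of the intervals $I=\{p,\dots,q\}$ that were split, with $D_I=h_q-h_p$.

If $I$ splits into $I'$ and $I''$, then $e_I=4|I'||I''|+2$, and $D_I/N\le h_j-h_i\le D_I$ for $i\in I'$, $j\in I''$. Each pair $i<j$ is separated by exactly one split, and each split separates exactly one pair of neighbors. Hence
$$\prod_{I\in\mathcal T}D_I^{e_I}\asymp V(\mathbf h).$$

On the event in (13), $y_p$ attains its maximum at a time in $[0,1]$. By (9) with $b=h_q$, this is a pinch time for $I$ with tolerance $D_I$. Moreover $\operatorname{osc}(B_N,J)\ge h_N/2$ and $\operatorname{osc}(B_1,J)\le h_1$. Proposition 2 gives
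$$\rho_N(\mathbf h)\le C\eta^{-C}V(\mathbf h)\,e^{-ch_N^2-c/h_1^2}.$$
Choose $\eta\asymp\min(h_1,1)$ among the powers of $1/2$, and absorb $\eta^{-C}$ into the exponential.

*Proof of the lower bound.* Let $a$ be the largest power of $1/2$ not exceeding $\min(h_1,1)/(4N)$. Cut $\{1,\dots,N\}$ into groups at the gaps of $\mathbf h$ that exceed $4Na$. We work on one of the countably many regions of $\mathbf W_N$ on which $a$ and the groups are fixed.

Apply Proposition 4 to each group, with $n=N$, $A=4N^2$ and $t_0=1/2$. On $\mathcal G=\bigcap_I\mathcal G_I(a,1/2)$, the maxima have density under $\mathbf L_J$ at least
$$c\prod_IV(\mathbf h_I)\ge c\,(1+h_N)^{-C}\,V(\mathbf h).$$
On $\mathcal G$ the paths of a group stay in $(h_p-2Na,h_q]$, so all $N$ paths are ordered and positive. Each of the two end configurations $\mathbf x$ has $x_1\ge a$, spacings at least $a/2$, and $x_j\le h_j-3a/4$. So the density (5) is at least $ca^Ce^{-Ch_N^2}$ on $\mathcal G$.

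Given the path on $J$, each of the two outer parts is the eigenvalue path of a matrix bridge between $0$ and a matrix with spectrum $\mathbf x$. With probability at least $ce^{-C/a^2}$, this bridge stays within $a/2$ of the linear motion between its end points. By (M3) we then have $r_j\le x_j+a/2<h_j$ on that part, so the maxima over $J$ are the global maxima. Multiplying the three estimates and using $a^{-2}\le C(1+h_1^{-2})$ completes the proof. ∎

Integrating (2) gives the following.

**Corollary 6.** *For fixed $N\ge2$, uniformly in $\varepsilon_1,\dots,\varepsilon_{N-1}\in(0,1]$,*
$$\mathbf P\big(H_{j+1}-H_j\le\varepsilon_j\text{ for all }j<N\big)\asymp\prod_{j=1}^{N-1}\varepsilon_j^3\prod_{1\le i<j\le N}(\varepsilon_i+\dots+\varepsilon_{j-1})^4 .$$
*Also, $\mathbf P(H_{k+m-1}-H_k\le\varepsilon)\asymp\varepsilon^{d_m-3}$ for $m\ge2$, $1\le k\le N-m+1$ and $0<\varepsilon\le1$.*

For the lower bounds, take $h_1\in[1,2]$ and each gap comparable to its allowed size. In the second statement, $V$ contributes $\varepsilon^{2m^2-2}$ and the $m-1$ gaps contribute $\varepsilon^{m-1}$.

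**Remark 1.** The proof explains the two factors of $V$. The fourth powers are the probability that Bessel processes suspended from nearby peaks avoid each other. The squares are the lengths of the time windows in which neighboring peaks typically fall. For $N\ge3$ no single Dyson index $\beta$ reproduces this repulsion. A log-gas has the cluster exponent $(m-1)(1+\beta m/2)$, so $m=2$ would require $\beta=6$ and $m=3$ would require $\beta=16/3$.

## IV. EXACT ASYMPTOTICS OF SMALL SPACINGS

### A. The capacity formula

Let $G(Z)=\int_0^\infty(2\pi t)^{-d/2}e^{-|Z|^2/2t}dt$ be the Green function of $\mathbb R^d$. We normalize the Newtonian capacity so that BM started at $Z$ hits a compact set $\mathcal K$ with probability asymptotic to $\operatorname{Cap}(\mathcal K)G(Z)$ as $|Z|\to\infty$ [21]. The next lemma is a bridge version of a limit familiar from the theory of the Wiener sausage [22]. It is proved in Appendix A.

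**Lemma 7.** *Let $d\ge5$, let $\mathcal K\subset\mathbb R^d$ be a compact convex neighborhood of $0$, and let $X,X'\ne0$. As $\varepsilon\to0$, the measures*
$$\frac{\mathbf 1\{Y\text{ hits }\varepsilon\mathcal K\}}{\varepsilon^{d-2}\operatorname{Cap}(\mathcal K)}\,\mu_u^{X,X'}(dY)\qquad\text{and}\qquad\frac{\int_0^u\mathbf 1\{Y(t)\in\varepsilon\mathcal K\}\,dt}{\varepsilon^d\operatorname{Vol}(\mathcal K)}\,\mu_u^{X,X'}(dY)$$
*both converge weakly to $\int_0^u\mu_t^{X,0}\circ\mu_{u-t}^{0,X'}\,dt$, where $\circ$ denotes concatenation. For $|X|,|X'|\ge\delta$, $u\le1$ and $\varepsilon\le\varepsilon_0$, their masses are at most $Ce^{-c/u}$. Here $c,C,\varepsilon_0$ depend on $\delta$ and $\mathcal K$.*

Let $\mathcal K_m=\{X:\lambda_m(X)\le1\}$ be the unit ball of the operator norm in $\mathcal H^{\rm C}(2m)$, and put
$$\gamma_m=(d_m-2)\,\frac{\operatorname{Cap}(\mathcal K_m)}{\operatorname{Vol}(\mathcal K_m)} .$$

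**Theorem 8.** *Let $m\ge2$, $k\ge1$ and $\ell=k+m-1\le N$. For every $b>0$ the limit*
$$\Lambda(b)=\lim_{\varepsilon\to0}\varepsilon^{-d_m}\int_0^1\mathbf P\big(H_\ell<b,\ r_k(t)\ge b-\varepsilon\big)\,dt$$
*exists, and*
$$\lim_{\varepsilon\to0}\varepsilon^{3-d_m}\,\mathbf P(H_\ell-H_k\le\varepsilon)=\gamma_m\int_0^\infty\Lambda(b)\,db\in(0,\infty). \tag{14}$$
*For two neighboring paths,*
$$\gamma_2=\frac{25\,\Gamma(1/4)^{16}}{256\,\pi^{11}} . \tag{15}$$

*Proof.* Fix $b$ and use (7) with $\eta=b/2$. For $\varepsilon<b/2$, both the integral defining $\Lambda(b)$ and
$$f_\varepsilon(b)=\mathbf P(H_\ell<b,\ H_k\ge b-\varepsilon)$$
involve only the middle piece $\mathbf y$. Its law is a mixture, with finite total weight, of the measures $\mu_u^{\mathbf x,\mathbf x'}(\,\cdot\,;\text{stay in }\mathbf W_N)$ with $u\le1$ and $|\mathbf x|=|\mathbf x'|=b/2$.

Put $\mathbf z=(b-y_\ell,\dots,b-y_k)$. The constraint $y_k<\dots<y_\ell<b$ says that $\mathbf z$ stays in $\mathbf W_m$. By (6) we may replace $\mathbf z$ by $\boldsymbol\lambda(Y)$, where $Y$ is a bridge in $\mathcal H^{\rm C}(2m)$. The prefactor in (6) is bounded for fixed $b$, and the end points of $Y$ have norm at least $b/2$. The condition $y_k(t)\ge b-\varepsilon$ becomes $Y(t)\in\varepsilon\mathcal K_m$.

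Integrate out the other $N-m$ coordinates under the remaining constraints. This gives a factor $\Phi(\mathbf z)\le u^{-(N-m)/2}$ that does not depend on $\varepsilon$. A Brownian bridge whose end points lie strictly on one side of a given continuous curve touches that curve without crossing it with probability zero. So $\Phi$ is continuous if $k>1$.

If $k=1$, then $\Phi$ also contains the indicator of $\{\max z_m<b\}$. Under the limit measure of Lemma 7, $z_m<b$ at both ends and at the visit to $0$. Elsewhere $\mathbf z$ is locally absolutely continuous with respect to BM, by (M2). So $\{\max z_m=b\}$ is a null set, and $\Phi$ is almost everywhere continuous.

Lemma 7 and dominated convergence now show that $\Lambda(b)$ exists and that
$$\varepsilon^{2-d_m}f_\varepsilon(b)\to\frac{\gamma_m}{d_m-2}\,\Lambda(b).$$
By Theorem 5, $f_\varepsilon(b)\le C\varepsilon^{d_m-2}e^{-cb^2}$ for $\varepsilon\le1$. We can therefore integrate over $b$:
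$$\int_0^\varepsilon\mathbf P(H_\ell-H_k\le s)\,ds=\mathbf E(\varepsilon-H_\ell+H_k)_+=\int_0^\infty f_\varepsilon(b)\,db=\varepsilon^{d_m-2}\Big(\frac{\gamma_m}{d_m-2}\int_0^\infty\Lambda(b)\,db+o(1)\Big).$$
The integral of $\Lambda$ is positive and finite by Corollary 6. The integrand on the left is monotone, so the monotone density theorem gives (14). Equation (15) is derived in Appendix B. ∎

### B. Two paths

For $N=2$ the constant can be written as an integral of theta series. The Karlin–McGregor formula with two absorbing walls (Sec. III.A of [3]) shows that, on the event $H_2<b$, the vector $\mathbf r(t)$ has density $3\pi\,\psi_t(\mathbf x)\psi_{1-t}(\mathbf x)$, where
$$\psi_t(\mathbf x)=-\frac{2\pi^4}{3b^6}\sum_{1\le n_1<n_2}\Pi_2(\mathbf n)\,e^{-\pi^2|\mathbf n|^2t/2b^2}\det_{1\le i,j\le2}\Big[\sin\frac{\pi n_ix_j}b\Big].$$
Expansion at the corner $(b,b)$ gives
$$\psi_t(b-z_2,b-z_1)=\frac{\pi^8}{9b^{10}}\,\Theta(t/b^2)\,\Pi_2(\mathbf z)+O(|\mathbf z|^6),$$
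$$\Theta(s)=\sum_{1\le n_1<n_2}(-1)^{n_1+n_2+1}\,\Pi_2(\mathbf n)^2\,e^{-\pi^2|\mathbf n|^2s/2}.$$
The error is uniform in $0<t\le1$, because in the method of images the sources lie in $(2b\mathbb Z)^2$, away from the corner.

We have $\int_{0<z_1<z_2<1}\Pi_2^2\,d\mathbf z=4/525$. Substituting $s=t/b^2$ and $s'=(1-t)/b^2$ in (14) yields
$$\lim_{\varepsilon\to0}\frac{\mathbf P(H_2-H_1\le\varepsilon)}{\varepsilon^7}=\frac{\pi^6\,\Gamma(1/4)^{16}}{72576}\int_0^\infty\!\!\int_0^\infty(s+s')^{15/2}\,\Theta(s)\Theta(s')\,ds\,ds' .$$

## V. MAXIMA OF THE AIRY LINE ENSEMBLE

Let $\mathfrak A_1>\mathfrak A_2>\cdots$ be the parabolic Airy line ensemble, and put $M_k=\sup_{t\in\mathbb R}\mathfrak A_k(t)$. These variables are finite, since $2^{2/3}M_1$ has the GOE Tracy–Widom law [12]. We use three known properties. The Brownian bridges in them have variance 2.

- **(A1)** The ensemble $(\mathfrak A_k(t)+t^2)_{k\ge1}$ is stationary [23].
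- **(A2)** Given all other values, the top $\ell$ curves on a bounded interval are independent Brownian bridges conditioned to remain ordered and above $\mathfrak A_{\ell+1}$ (Corwin and Hammond [23]).
- **(A3)** For each $\ell$ and $L\ge1$, the law of the top $\ell$ curves on $[-L,L]$ is at most a constant times the law of a process which, given its end values, consists of $\ell$ independent Brownian bridges. This is Theorem 1.8 of Dauvergne [24], with the interval shifted by (A1).

Property (A3) concerns a bounded interval, whereas $M_k$ is a global maximum. The Gaussian factor in the next lemma allows us to sum over all locations of the maximum.

**Lemma 9.** *For every $m\ge2$ there is $L\ge2$ with the following property. Let $\mathbf y$ be a standard Brownian bridge in $\mathbb R^m$ on $[-L,L]$, from $\mathbf x$ to $\mathbf x'$. For $0<\varepsilon\le1$,*
$$\mathbf P\Big(y_1<\dots<y_m\text{ on }[-L,L],\ \ \max_{[0,1]}y_1\ge\max_{[-L,L]}y_m-\varepsilon\Big)\le C\varepsilon^{d_m-3}e^{-c|\mathbf x-\mathbf x'|^2}.$$

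*Proof.* Take $\eta=1/m$ and $J=[t_1,t_2]=[-\eta^2,1+\eta^2]$. Put $h_j=\max_Jy_j$ and $\Omega=\operatorname{osc}(\mathbf y,J)$. The $\mathbf L_J$-density of $\mathbf y$ is at most
$$C_L\exp\Big(-\frac{|\mathbf x-\mathbf y(t_1)|^2+|\mathbf x'-\mathbf y(t_2)|^2}{2L}+\frac{|\mathbf x-\mathbf x'|^2}{4L}\Big). \tag{16}$$
On the event in the lemma, $h_m-\varepsilon\le h_j\le h_m$ for all $j$. By (9), the event $E$ of Proposition 2 also holds for the hierarchy whose only member is $\{1,\dots,m\}$, with tolerance $\varepsilon$.

Put $\mathbf v=\mathbf x-(h_m+1)\mathbf 1$ and $\mathbf v'=\mathbf x'-(h_m+1)\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. On our event both vectors have nonpositive coordinates, so
$$|\mathbf x-\mathbf x'|^2\le|\mathbf v|^2+|\mathbf v'|^2.$$
Every $y_j(t_1)$ is within $\Omega+2$ of $h_m+1$. Hence $|\mathbf x-\mathbf y(t_1)|^2\ge\frac34|\mathbf v|^2-3m(\Omega+2)^2$, and similarly at $t_2$. Thus (16) is at most
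$$C_L\exp\Big(-\frac{|\mathbf x-\mathbf x'|^2}{16L}-\frac{|\mathbf v|^2+|\mathbf v'|^2}{16L}+\frac{3m(\Omega+2)^2}L\Big).$$
Now use (4). The integral of $e^{-(|\mathbf v|^2+|\mathbf v'|^2)/16L}$ over the allowed $\mathbf h$ is at most $C_L\varepsilon^{m-1}$. The constants in Proposition 2 do not depend on $L$, so for large $L$,
$$\mathbf E\big[e^{3m(\Omega+2)^2/L};E\big]\le C\varepsilon^{2m^2-2}.$$
The exponents add up to $d_m-3$. ∎

**Theorem 10.** *For every $k\ge1$ and $m\ge2$,*
$$\mathbf P(M_k-M_{k+m-1}\le\varepsilon)\asymp\varepsilon^{m(2m+1)-3},\qquad0<\varepsilon\le1,$$
*with constants depending on $k$ and $m$.*

*Proof.* Put $\ell=k+m-1$. We may assume that $\varepsilon\le1/2$.

*Upper bound.* If $M_k-M_\ell\le\varepsilon$, then $\mathfrak A_\ell\ge M_k-2\varepsilon$ at some point of an interval $[i,i+1]$ with $i\in\mathbb Z$. By (A1), the ensemble $\mathfrak A(i+t)+i^2$ has the law of $\mathfrak A(t)-2it$. Apply (A3), and then apply Lemma 9 to the curves $k,\dots,\ell$ divided by $\sqrt2$. This gives
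$$\mathbf P(M_k-M_\ell\le\varepsilon)\le C\varepsilon^{d_m-3}\ \mathbf E\sum_{i\in\mathbb Z}e^{-c|\mathbf x-\mathbf x'+4iL\mathbf 1|^2},$$
where $\mathbf x,\mathbf x'$ are the random end values in (A3). The sum is bounded uniformly in $\mathbf x$ and $\mathbf x'$.

*Lower bound.* Divide all curves by $\sqrt2$, and label the top $\ell$ of them in increasing order. Condition on the $\sigma$-field $\mathcal F$ generated by all values except those of these $\ell$ curves on $(-1,1)$. Let $b<\infty$ be the supremum of the values conditioned on. Consider levels with $b+1\le h_1\le b+2$ and $h_\ell-h_1\le1$.

Apply Proposition 4 with $n=\ell$, $I=\{1,\dots,\ell\}$, $a=1/(4\ell)$, $A=4\ell$ and $t_0=0$. On $\mathcal G_I(a,0)$ the paths stay above $b$.

On each of $[-1,-a^2]$ and $[a^2,1]$, require the curves to remain ordered, above the next curve, and below $h_1$. This defines a nonempty open set of bridges. Its measure is positive and lower semicontinuous in $h_1$ and in the end configuration in $S_I(a)$, and these range over a compact set. By (A2), the conditional density of the global maxima is therefore at least $c(\mathcal F)V(\mathbf h)$ on the stated region, where $c(\mathcal F)>0$ almost surely.

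Integrate over the levels whose gaps lie in $[\varepsilon/(4\ell),\varepsilon/(2\ell)]$ inside the cluster and in $[1/(4\ell),1/(2\ell)]$ outside it. Taking the expectation gives the lower bound. ∎

**Remark 2.** GOE levels repel linearly, so their spacings are below $\varepsilon$ with probability of order $\varepsilon^2$. By Theorem 10, the pair $(M_1,M_2)$ is not a rescaling of the two largest points of the GOE edge process, although $M_1$ alone is a rescaling of the largest one.

## VI. CONCLUDING REMARKS

We have determined the order of vanishing of the joint density of the maxima for every pattern of small gaps. The class C matrices entered [3] because of the wall at the origin. Here they appear a second time, because a maximum acts as a wall for the paths below it. This is why the same exponents govern the Airy line ensemble, which has no wall.

Several questions remain open. Our constants are not uniform in $N$. It would be interesting to find the limiting point process formed by the maxima of the paths in the bulk.

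For the Airy line ensemble we have treated one cluster on one scale. We have not proved the upper bound corresponding to (2), or the existence of the limit corresponding to (14).

Finally, the evaluation of $\gamma_2$ uses a conformal map of the plane. We do not know whether the capacity of $\mathcal K_m$ has a closed form for $m\ge3$.

## APPENDIX A: PROOF OF LEMMA 7

By the Markov property, the second measure is the average over $Z\in\varepsilon\mathcal K$ of $\int_0^u\mu_t^{X,Z}\circ\mu_{u-t}^{Z,X'}dt$. The heat kernel between points at distance at least $\delta/2$ is at most $Ce^{-c/u}$ at all times up to $u$. This gives the mass bound, and the convergence follows by continuity in $Z$.

For the first measure, let $\sigma$ be the hitting time of $\varepsilon\mathcal K$, and let $q_\varepsilon(Z)=\mathbf P_Z(\sigma<\infty)$. The function $q_\varepsilon$ is the potential of the equilibrium measure of $\varepsilon\mathcal K$, whose mass is $\varepsilon^{d-2}\operatorname{Cap}(\mathcal K)$ [21]. Hence
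$$q_\varepsilon(Z)=(1+o(1))\,\varepsilon^{d-2}\operatorname{Cap}(\mathcal K)\,G(Z)\qquad\text{uniformly for }|Z|\ge\sqrt\varepsilon .$$
Comparison with a ball gives $q_\varepsilon\le C\varepsilon^{d-2}G$ everywhere.

Consider the path stopped at $\sigma$ under the measure $\mathbf P_X(\,\cdot\,;\sigma<\infty)/(\varepsilon^{d-2}\operatorname{Cap}(\mathcal K))$. We claim that it converges, together with its duration, to $\int_0^\infty\mu_t^{X,0}dt$.

Let $\sigma_1$ be the hitting time of the sphere of radius $\sqrt\varepsilon$. By the strong Markov property, the path up to $\sigma_1$ has under both measures the law
$$(1+o(1))\,G(Y(\sigma_1))\,\mathbf P_X(\,\cdot\,;\sigma_1<\infty).$$
Under the limit measure, the duration and the diameter of the remaining part tend to zero by continuity of paths. Under the conditioned measure, given $Y(\sigma_1)=Z$, the expected remaining duration is at most
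$$\frac1{q_\varepsilon(Z)}\int G(Z'-Z)\,q_\varepsilon(Z')\,dZ'\le C|Z|^2=C\varepsilon,$$
because $d\ge5$. The probability of reaching a fixed radius $R$ before $\sigma$ is at most $C(\sqrt\varepsilon/R)^{d-2}$. This proves the claim.

The first measure of the lemma is obtained by appending $\mathbf 1\{\sigma<u\}\,\mu_{u-\sigma}^{Y(\sigma),X'}$ to the stopped path. This kernel has mass at most $Ce^{-c/u}$. It is weakly continuous in $(\sigma,Y(\sigma))$, since its mass tends to zero as $\sigma\uparrow u$. The convergence and the mass bound follow. ∎

## APPENDIX B: DERIVATION OF EQ. (15)

For $X\in\mathcal H^{\rm C}(4)$ put $z=\lambda_2+i\lambda_1$. The chamber $\mathbf W_2$ becomes the wedge $0<\arg z<\pi/4$, and $\Pi_2=\frac14\operatorname{Im}z^4$. The ball $\mathcal K_2$ corresponds to the part of the wedge inside the square $[-1,1]^2$.

The Schwarz–Christoffel map from $|w|>1$ onto the exterior of the square satisfies $dz/dw=\varrho\,(1+w^{-4})^{1/2}$. The side length is $2=\varrho\int_{-\pi/4}^{\pi/4}\sqrt{2\cos2\theta}\,d\theta$, which gives
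$$\varrho=\frac{\Gamma(1/4)^2}{2\pi^{3/2}} .$$
Expanding at infinity,
$$z=\varrho\Big(w-\frac1{6w^3}+\frac1{56w^7}+\cdots\Big),\qquad z^4=\varrho^4\Big(w^4-\frac23+\frac5{21w^4}+\cdots\Big).$$
Therefore
$$F(z):=\operatorname{Im}\big[z^4-\varrho^4(w^4+w^{-4})\big]=\frac{16}{21}\,\varrho^8\,\frac{\operatorname{Im}z^4}{|z|^8}+O(|z|^{-8}).$$
The function $F$ is bounded and harmonic outside the square. It vanishes on the two rays of the wedge and equals $\operatorname{Im}z^4$ on the square. By optional stopping and (M2), $F(z)/\operatorname{Im}z^4$ is the probability that the matrix BM hits $\mathcal K_2$.

Let $\Sigma$ be the area of the unit sphere in $\mathbb R^{10}$. Then $G(Z)=|Z|^{-8}/(4\Sigma)$, so
$$\operatorname{Cap}(\mathcal K_2)=\frac{64}{21}\,\varrho^8\,\Sigma .$$
The integral of $\Pi_2^2$ over the unit arc of the wedge is $\pi/128$, and its integral over $\{0<x_1<x_2<1\}$ is $4/525$. By (M1),
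$$\operatorname{Vol}(\mathcal K_2)=\frac{4/525}{\pi/128}\,\Sigma=\frac{512}{525\pi}\,\Sigma .$$
Thus $\gamma_2=8\operatorname{Cap}(\mathcal K_2)/\operatorname{Vol}(\mathcal K_2)=25\pi\varrho^8$, which is (15).

## REFERENCES

[1] M. E. Fisher, J. Stat. Phys. **34**, 667 (1984).

[2] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962).

[3] N. Kobayashi, M. Izumi, and M. Katori, *Maximum distributions of bridges of noncolliding Brownian paths*, Phys. Rev. E **78**, 051102 (2008); arXiv:0808.3635.

[4] M. Fulmek, *Asymptotics of the average height of 2-watermelons with a wall*, arXiv:math/0607163.

[5] M. Katori, M. Izumi, and N. Kobayashi, J. Stat. Phys. **131**, 1067 (2008).

[6] T. Feierl, *The height of watermelons with wall*, arXiv:0802.2691.

[7] G. Schehr, S. N. Majumdar, A. Comtet, and J. Randon-Furling, Phys. Rev. Lett. **101**, 150601 (2008).

[8] J. Rambeau and G. Schehr, *Distribution of the time at which N vicious walkers reach their maximal height*, arXiv:1102.1640.

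[9] G. B. Nguyen and D. Remenik, Electron. J. Probab. **22**, no. 102 (2017).

[10] P. J. Forrester, S. N. Majumdar, and G. Schehr, Nucl. Phys. B **844**, 500 (2011).

[11] K. Liechty, J. Stat. Phys. **147**, 582 (2012).

[12] K. Johansson, Commun. Math. Phys. **242**, 277 (2003).

[13] G. B. Nguyen and D. Remenik, *Non-intersecting Brownian bridges and the Laguerre Orthogonal Ensemble*, arXiv:1505.01708.

[14] N. O'Connell, arXiv:2601.06893; M. Rahman, arXiv:2604.03206.

[15] C. A. Tracy and H. Widom, Ann. Appl. Probab. **17**, 953 (2007).

[16] A. Hammond, *Brownian regularity for the Airy line ensemble, and multi-polymer watermelons in Brownian last passage percolation*, arXiv:1609.02971.

[17] D. J. Grabiner, Ann. Inst. H. Poincaré Probab. Statist. **35**, 177 (1999); M. Katori and H. Tanemura, J. Math. Phys. **45**, 3058 (2004).

[18] Z. Ciesielski and S. J. Taylor, Trans. Amer. Math. Soc. **103**, 434 (1962).

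[19] S. N. Evans, Math. Proc. Cambridge Philos. Soc. **98**, 343 (1985).

[20] I. V. Denisov, Theory Probab. Appl. **28**, 821 (1984); J.-P. Imhof, J. Appl. Probab. **21**, 500 (1984).

[21] S. C. Port and C. J. Stone, *Brownian Motion and Classical Potential Theory* (Academic Press, New York, 1978).

[22] J.-F. Le Gall, Ann. Probab. **14**, 1219 (1986).

[23] I. Corwin and A. Hammond, Invent. Math. **195**, 441 (2014).

[24] D. Dauvergne, *Wiener densities for the Airy line ensemble*, arXiv:2302.00097.
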